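# GROWTH THAT FEEDS ITSELF: TWO CONVEX CONDITIONS CAN FILL AN APPEND-ONLY MEMORY UNDER SLOW ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ENGRAM stores test-time adaptations in a basis that grows whenever the working residual is large. Each new direction changes how the model adapts, and so changes which direction is added next. We ask how many directions this loop can consume. We consider two smooth, strongly convex losses with condition number $\kappa$, alternating in visits of equal length under fixed keys. The host is gradient descent with a learning rate that is sufficiently small for the given losses. One well-chosen direction serves both conditions. Yet for any distinct keys with nonnegative overlap, any write rate, and any growth threshold up to the default, ENGRAM can append $\Omega(\kappa)$ directions while its adjustments stay at a fixed scale. With rank cap $r_{\max}$, it then obtains only an $O(r_{\max}/\kappa)$ fraction of the achievable gain. Under an explicit condition on key overlap, we prove a matching $O(\kappa)$ bound on such appends. Identical keys break the loop and reduce the count to $O(\log\kappa)$.

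## 1 INTRODUCTION

A memory with a fixed budget must decide which directions deserve storage. ENGRAM (Anonymous, 2027) makes this decision online. It wraps a test-time adaptation method, the *host*, and holds whatever memory cannot reproduce in a working residual. When the part of that residual outside the basis becomes large, it is appended permanently.

The ENGRAM study reports that fifteen corruptions fill all 64 available directions, although their terminal displacements have rank fifteen. Its Appendix D.6 notes that the basis may also collect directions used along the way. That path is not fixed in advance, however. Outside the basis, all conditions share one residual and must compromise. An appended direction lets them separate, and their separation can move the compromise far enough to trigger another append. How long can this continue when the conditions themselves never change?

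**Contributions.** We answer this question for two alternating strongly convex conditions with fixed keys and a slow gradient host.

**(1) A model of the loop.** Adaptation between appends becomes a gradient flow. Each append causes a jump that does not shrink with the learning rate.

**(2) Linear growth from two conditions.** Starting from empty memory, ENGRAM can spend $\Omega(\kappa)$ directions on a problem that needs one. This holds with orthogonal keys and the default write and growth settings.

**(3) A matching bound.** When keys overlap enough to keep the jumps small, only $O(\kappa)$ appends occur at a fixed scale. Identical keys give $O(\log\kappa)$. The ability to tell conditions apart therefore increases worst-case consumption exponentially.

**Related work.** Appendix B discusses online basis growth, trajectory bounds, and the sources of our techniques.

## 2 SETTING

**Host and stream.** Let $y\in\mathbb R^d$ be the adjustment from the source parameters. The losses $f_+,f_-$ are $\mu$-strongly convex with $L$-Lipschitz gradients, and $\kappa=L/\mu$. The minimisers of $f_+$, $f_-$ and $f_++f_-$ have norm at most $R$. The condition $s_t\in\{+1,-1\}$ changes every $S$ batches. Its unit key is $k_{s_t}$, with overlap $c=\langle k_+,k_-\rangle>-1$.

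**Read, adapt and write.** Let $U$ be the span of the basis, $P$ its projector, and $P^\perp=I-P$. The basis starts empty, and the memory map $A$ and residual $\delta$ start at zero. With $k=k_{s_t}$, batch $t$ performs

$$
\begin{aligned}
y_t^-&=Ak+\delta, & y_t&=y_t^--\eta\nabla f_{s_t}(y_t^-),\\
A&\leftarrow A+\beta P(y_t-Ak)k^\top, & \delta&\leftarrow y_t-Ak,
\end{aligned}\tag{1}
$$

where $0<\beta\le1$.

**Growth.** The *candidate* is the bias-corrected exponential average of $P^\perp\delta$ since the last append, with factor $\lambda\in[0,1)$. It is appended if at least $n_{\min}$ batches have passed and its norm exceeds $\epsilon\|y_t\|$. The defaults are $\beta=0.1$, $\lambda=0.9$, $n_{\min}=10$ and $\epsilon=1/4$. We impose no rank cap unless one is stated.

**Cost and benefit.** The threshold vanishes at the source parameters, so we count appends at a given scale. Let $\mathcal N(y_{\min})$ be the number made at batches with $\|y_t\|\ge y_{\min}>0$, over the whole infinite stream.

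Write the two adjustments as $m\pm\Delta$, with *mean* $m$ and *contrast* $\Delta\in U$. For $z=(m,\Delta)$, set

$$
F(z)=\tfrac12\big[f_+(m+\Delta)+f_-(m-\Delta)\big],\qquad \ell(z)=\min_\pm\|m\pm\Delta\|.
$$

Let $F^*(U)$ be the minimum of $F$ on $\mathbb R^d\times U$. When the minimisers of $f_\pm$ differ, the *gain* of a basis is

$$
\mathcal G(U)=\frac{F^*(\{0\})-F^*(U)}{F^*(\{0\})-F^*(\mathbb R^d)}.
$$

The single direction joining the two minimisers has gain one.

## 3 GUARANTEES AND LIMITS OF GROWTH

We first describe the dynamics for small $\eta$, then bound the number of appends. Appendix A contains the proofs. With $\rho=1-\beta$, define

$$
p=\frac{1+c}{2},\qquad \sigma_*=\frac{1-\rho^S}{1+\rho^S},\qquad \bar\sigma=1-\frac{2\rho\sigma_*}{\beta S}\in(0,1],\qquad \nu=(1-p)\bar\sigma.
$$

The flow associated with a basis $U$, in time $\tau=\eta t$, is

$$
\dot m=-(P^\perp+pP)\nabla_mF,\qquad \dot\Delta=-\nu P\nabla_\Delta F. \tag{2}
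$$

**Proposition 1 (flow and jumps).** *Every sequence $\eta\to0$ has a subsequence along which the appends split into finitely many consecutive groups, called events. Event $n$ has a limiting state $z_n=(m_n,\Delta_n)$ before it and a limiting basis $U_n$ after it. Event $0$ may be empty and has $z_0=0$. With $U_{-1}=\{0\}$ and $\zeta_n=P_{n-1}^\perp m_n$, the following hold.*

*(a) We have $\|\zeta_n\|=\epsilon\ell(z_n)$ and $U_n\supseteq U_{n-1}+\mathbb R\zeta_n$. For some $|\sigma|\le\sigma_*$, the state jumps to*

$$
z_n^+=z_n+(1-p)(-\zeta_n,\ \sigma\zeta_n). \tag{3}
$$

*(b) From $z_n^+$ the state follows (2) with basis $U_n$, reaching $z_{n+1}$ at a time in $(0,\infty]$. After the last event it follows (2) forever. Throughout, $\|P_n^\perp m\|\le\epsilon\ell(z)$.*

*(c) The first append of event $n$ has $\|y_t\|\to\ell(z_n)$, and any others have $\|y_t\|\to0$. If $P_{n-1}(m_n\pm\Delta_n)\ne0$ for both signs, there are no others and $U_n=U_{n-1}+\mathbb R\zeta_n$.*

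An append changes no read at the moment it occurs. The following writes, however, divide a previously shared residual between the two keys. This produces the jump (3).

**Theorem 1 (two conditions can fill the basis).** *Fix $\beta,\lambda,n_{\min},S$, a threshold $0<\epsilon\le1/4$, and keys with $0\le c<1$. There is a constant $C$, depending only on these settings, with the following property. For every $N\ge2$, there are losses on $\mathbb R^{2N+1}$ with $\kappa\le CN$ and $R\le4$ such that, for all sufficiently small $\eta$:*

*(a) $\mathcal N(1/2)\ge N$;*

*(b) any rank cap $r_{\max}\le N$ is reached, and the final basis has gain at most $r_{\max}/(N-1)$.*

The two losses disagree on $N$ stiff coordinates. Each append lets memory resolve one disagreement. Doing so moves the shared residual along a new flat coordinate, and slightly along the next stiff one. The flat movement triggers the next append.

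**Theorem 2 (a matching upper bound).** *Let $c<1$ and suppose that*

$$
\omega:=\frac1{1+\epsilon}-\theta>0,\qquad\text{where}\quad \theta=\sqrt{\frac{(1-p)^2}{p}+\frac{(1-p)\sigma_*^2}{\bar\sigma}}. \tag{4}
$$

*For any two losses, any $y_{\min}>0$, and all sufficiently small $\eta$,*

$$
\mathcal N(y_{\min})\le1+\frac{\kappa R^2}{\min\{p,\nu\}\,\omega^2\epsilon^2y_{\min}^2}.
$$

With the default settings and visits of 50 batches, (4) holds for every $c\in[0.4,1)$. Wherever both theorems apply, the worst case of $\mathcal N(1/2)$ over losses with $R\le4$ is $\Theta(\kappa)$ for large $\kappa$.

**Proposition 2 (growth without feedback).** *If $k_+=k_-$, then for all sufficiently small $\eta$,*

$$
\mathcal N(y_{\min})\le\frac{R(2+\ln\kappa)}{\epsilon y_{\min}}.
$$

With identical keys, ENGRAM only records the host's trajectory. The linear count in Theorem 1 thus comes from the effect of memory on that trajectory.

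**A different candidate.** At the equilibrium of (2), the unrepresented residual still moves by approximately $\mp\eta S\nabla_\Delta F$ during the two visits. An idealised rule could wait for equilibrium and append this drift.

**Proposition 3 (appending the drift).** *Start from $U=\{0\}$ and repeatedly append $\nabla_\Delta F$, evaluated at the minimiser of $F$ on $\mathbb R^d\times U$. After $j\lceil4\sqrt\kappa\rceil$ appends, $\mathcal G(U)\ge1-2^{-j}$.*

This is a classical subspace-minimisation bound, included for comparison. It obtains half the gain with $O(\sqrt\kappa)$ directions, whereas the residual rule can require $\Omega(\kappa)$.

## 4 CONCLUSION

The rank that ENGRAM consumes is not controlled by the number of conditions. With a slow host, two convex conditions can sustain a number of appends linear in the condition number. Under (4), this order is the worst possible.

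**Limitations.** We do not quantify how small $\eta$ must be, and the constant in Theorem 1 is large. We have no upper bound when (4) fails, which includes orthogonal keys with 50-batch visits at the default settings. The analysis excludes noisy keys and hosts with auxiliary state. We ran no experiments and do not claim that this mechanism explains the benchmark ranks.

## A PROOFS

Equation (2) is the gradient flow of $F$ on $\mathbb R^d\times U$ in the norm

$$
\|z\|_U^2=\|P^\perp m\|^2+\|Pm\|^2/p+\|\Delta\|^2/\nu.
$$

In this norm, $F$ is $\mu_*$-strongly convex with $\mu_*=\mu\min\{p,\nu\}$. When $c=1$, we have $\Delta\equiv0$, so we drop that variable and take $\mu_*=\mu$.

We use standard facts about convex gradient flows (Brezis, 1973, Chapter III). If $z^*$ is the minimiser and $D_0=\|z(0)-z^*\|_U$, then

$$
\|z(\tau)-z^*\|_U\le e^{-\mu_*\tau}D_0,\qquad F(z(\tau))-F(z^*)\le\frac{D_0^2}{2\tau},\qquad \|\dot z(\tau)\|_U\le\frac{D_0}{\tau}. \tag{5}
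$$

Moreover, $e^{\mu_*\tau}\|\dot z(\tau)\|_U$ is nonincreasing.

### A.1 Flow and jumps

*Proof of Proposition 1.* **Exact variables.** Put $\sigma_t=\beta\sum_{j\ge0}\rho^js_{t+j}$. If $j$ batches remain in the current visit, including batch $t$, then

$$
\sigma_t=s_t\Big(1-\frac{2\rho^j}{1+\rho^S}\Big).
$$

Hence $|\sigma_t|\le\sigma_*$, and the period averages of $\sigma_t$ and $s_t\sigma_t$ are $0$ and $\bar\sigma$. Multiply $\beta s_t=\sigma_t-\rho\sigma_{t+1}$ by $\sigma_t$ and average. Cauchy–Schwarz shows that $\bar\sigma$ is at least the average of $\sigma_t^2$, so it is positive.

After batch $t$, define

$$
m=\tfrac12A(k_++k_-)+P^\perp\delta+pP\delta,\qquad
\Delta=\tfrac12A(k_+-k_-)+(1-p)\sigma_{t+1}P\delta. \tag{6}
$$

With $d_t=y_t-y_t^-$, Equation (1) gives exactly

$$
P\delta\leftarrow\rho(P\delta+Pd_t),\qquad
m\leftarrow m+(P^\perp+pP)d_t,\qquad
\Delta\leftarrow\Delta+(1-p)\sigma_tPd_t. \tag{7}
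$$

The working adjustment differs from $m+s_t\Delta$ by a bounded scalar multiple of $P\delta$.

**Between appends.** Start from a bounded state. While the state stays bounded, (7) gives $\|P\delta\|=O(\rho^j+\eta)$ after $j$ batches. We have $\nabla f_s(m+s\Delta)=\nabla_mF+s\nabla_\Delta F$. Summing (7) over a period therefore gives the time-$2S\eta$ map of (2), with error $O(\eta^2+\eta\rho^j)$.

That map contracts by $e^{-2S\eta\mu_*}$. The accumulated error is thus $O(\eta)$ uniformly in time, which also maintains boundedness. If the starting states and projectors converge, the corresponding flows converge uniformly on $[0,\infty]$, because their minimisers converge and the decay in (5) is uniform.

The vector $P^\perp\delta=P^\perp m$ moves by $O(\eta)$ per batch. The exponential average has mean lag at most $\lambda/(1-\lambda)$. The candidate is therefore $P^\perp m+O(\eta)$.

**At an append.** The vector $P^\perp m+O(\eta)$ passes from $P^\perp\delta$ to $P\delta$. Substitution in (6) gives (3), and the remaining unrepresented part is $O(\eta)$.

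There are at most $d$ appends. Proceed through them in order, taking subsequences on which the states, projectors, phases, and waiting times in units of $\tau$ converge.

Suppose a waiting time has a positive limit, or no further append occurs. Then $P\delta\to0$ at positive times. Failure of the growth test in both conditions gives (b). Success at the append, with failure throughout the preceding period, gives $\|P^\perp m\|=\epsilon\ell(z)$ in the limit and $\|y_t\|\to\ell(z)$. This append starts a new event.

Suppose instead that the waiting time tends to zero. Then the candidate, the jump and $\|y_t\|$ all tend to zero, and we assign the append to the current event $n$. During that event, $P\delta$ is within $o(1)$ of a multiple of $\zeta_n$, which is orthogonal to $U_{n-1}$. Thus

$$
P_{n-1}y_t=P_{n-1}(m_n+s_t\Delta_n)+o(1).
$$

Under the hypothesis in (c), this excludes further appends. That hypothesis also gives $\zeta_n\ne0$, which identifies the appended direction. □

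Append counts are integers. By Proposition 1, it suffices to prove bounds on them for every limiting run.

### A.2 The lower bound

*Proof of Theorem 1.* Here $p\ge1/2\ge\nu$. We use a parameter $\alpha>0$, fixed last and independently of $N$. Constants $C$ and $o(1)$ terms as $\alpha\to0$ are uniform in $N$ and in the stage index.

**The losses.** Set

$$
\gamma=\sqrt{\alpha/N},\qquad M=N/\alpha,\qquad L_0=N/\alpha^2.
$$

Write $y=(a,x,b)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$ with $b=\gamma w$. The coordinates $x$ will be flat and $b$ stiff. The scalar $a$ controls the start from empty memory.

Fix the following smooth functions:

- $\chi$, $g_1$ and $g_2$ are nondecreasing steps from $0$ to $1$, with transitions on $[\frac32,\frac52]$, $[\frac14,\frac12]$ and $[\frac12,\frac34]$ respectively.
- $\psi$ is supported in $[-\frac12,\frac52]$ and equals the identity on $[0,\frac32]$.
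- $T(u)=MT_0(u/M)$, where $T_0$ has compact support and equals the identity on $[-1,1]$.

For a large absolute constant $K$, define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and

$$
\varphi''=1+K\ \text{ on }[\tfrac32,\tfrac52],\qquad \varphi''=5+2K\ \text{ on }[-\tfrac12,0],\qquad \varphi''=1\ \text{ elsewhere}.
$$

With $W=K+3$, we have $\varphi'(3)=W$ and $\varphi'(-1)=-W$. Let $(Dw)_i=w_{i-1}-w_i$ with $w_0=0$, so $\|D\|\le2$. Define

$$
\Phi_\pm(w)=\sum_{i=1}^N\big(\varphi(w_i)\mp Ww_i\big)-(1\pm1)\sum_{i=1}^{N-1}\chi(w_i)\psi(w_{i+1}),
$$

$$
\begin{aligned}
f_\pm={}&\frac{L_0}2(a-1)^2+\Phi_\pm(w)+\frac\alpha2\|x\|^2\mp\frac\alpha2\langle x,Dw\rangle\\
&\pm(1-g_1(a))\,T\Big(W\sum_iw_i\Big)-g_2(a)\big(\psi(w_1)+\alpha T(x_1)\big).
\end{aligned}
$$

**Convexity and scale.** Let $J=[-\frac12,0]\cup[\frac32,\frac52]$. The functions $\chi'$, $\chi''$ and $\psi''$ vanish outside $J$. In direction $v$, the terms containing $\chi$ or $\psi$ therefore contribute at most

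$$
C_0\sum_i\mathbf 1_{\{w_i\in J\}}v_i^2+\tfrac12\|v\|^2
$$

in absolute value to the $w$-Hessian, with $C_0$ independent of $K$. Take $K\ge C_0$. The $w$-Hessian of $\Phi_\pm-g_2\psi(w_1)$ then lies between $\frac12I$ and $CI$ almost everywhere.

In the coordinates $(\sqrt{L_0}\,a,\sqrt\alpha\,x,w)$, the two explicit squares have identity Hessian. All remaining second derivatives have operator norm $O(\sqrt\alpha)$, using $|T|\le CM$, $|T'|\le C$ and $|T''|\le C/M$. In the coordinates $(a,x,w)$, it follows that

$$
\tfrac14\operatorname{diag}(L_0,\alpha I,I)\preceq\nabla^2f_\pm\preceq C\operatorname{diag}(L_0,\alpha I,I). \tag{8}
$$

In the Euclidean coordinates $(a,x,b)$, we may thus take $\mu=\alpha/4$ and $\kappa\le CN/\alpha^3$.

Let $\mathbf 1_n$ be the indicator of the first $n$ coordinates. The gradients of $f_+$ at $(1,0,3\gamma\mathbf 1_N)$ and of $f_-$ at $(1,0,-\gamma\mathbf 1_N)$ have norm $\alpha/2$. Each minimiser is within distance $2$ of the corresponding point. The sum $f_++f_-$ is stationary at $(1,e_1,\gamma e_1)$. Hence $R\le4$.

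**Starting from empty memory.** For $a\le1/4$, both gradients at $(a,0,0)$ lie on the $a$-axis. The discrete algorithm therefore starts exactly on that axis, and event $0$ can append no other direction. Proposition 1(b) excludes $U_0=\{0\}$, so $U_0$ is the $a$-axis.

The flow keeps $\Delta=0$ and $x=w=0$ until $a=1/2$. For $a\in[\frac12,\frac34]$, the two $a$-derivatives agree, so $\Delta$ remains zero. Besides $a$, only $x_1$ and $w_1$ move, each towards $g_2(a)\in[0,1]$. Since $\dot a\ge L_0/8$, the unrepresented part has norm at most $2\sqrt\alpha$ until $a=3/4$. No event occurs in this interval.

From then on, $a\in[\frac34,1]$ is common to both conditions and decouples. Jumps are orthogonal to its axis. We omit this coordinate from $m$, $\Delta$ and $U$, but retain its contribution to $\ell$. By Proposition 1(c), each later event is a single append with limiting norm $\ell\ge3/4$.

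We also replace $T(x_1)$ by $x_1$. The induction below bounds all states by a constant smaller than $M$, which justifies this replacement.

**The induction.** Write $m=(\bar x,\gamma\bar w)$ and $\Delta=(\tilde x,\gamma\tilde w)$, and use subscripts $x,b$ for the two blocks. Let $E_n$ be the subspace where $x_i=b_i=0$ for $i>n$. We show that stage $n$ begins with:

1. $U\subseteq E_n$, $m\in E_{n+1}$, $\bar w_{n+1}\in[0,1]$, and $\|P^\perp m\|\le2\sqrt\alpha$;
2. $\|m\|^2\le5/4$, $\|\Delta\|\le C_1$, and $\|m_b\|,\|\Delta_b\|\le\alpha^{1/4}$;
3. some $v\in U$ satisfying $\|v\|^2\le5/4$ and $\|v_b/\gamma-\mathbf 1_n\|\le\alpha^{3/4}$.

The constant $C_1$ is chosen in Step 4. The three conditions hold for $n=0$ when $a$ reaches $3/4$, with $v=0$. Assume them for some $n<N$, and restart $\tau$ at zero.

**Step 1: only one new pair of coordinates moves.** Let $\Psi$ be the average over both signs of $\Phi_\pm(w^\pm)-\psi(w_1^\pm)$, where $w^\pm=\bar w\pm\tilde w$. Then

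$$
F=\Psi+\frac\alpha2\big(\|\bar x\|^2+\|\tilde x\|^2\big)-\alpha\bar x_1-\frac\alpha2\big(\langle\bar x,D\tilde w\rangle+\langle\tilde x,D\bar w\rangle\big).
$$

Suppose $m\in E_{n+1}$, $\Delta\in U$ and $\bar w_{n+1}\in[0,1]$. All coordinates of $\nabla_mF$ beyond $n+1$ then vanish, and

$$
\partial_{\bar w_{n+1}}F=\bar w_{n+1}-\chi(w_n^+),
$$

with $1$ in place of $\chi(w_n^+)$ when $n=0$. This coordinate is orthogonal to $U$, so it remains in $[0,1]$. Thus $m$ remains in $E_{n+1}$.

Put $h=(\bar h,\tilde h)=(\bar w-\mathbf 1_{n+1},\ \tilde w-2\cdot\mathbf 1_n)$. At $h=0$, the first $n$ coordinates of $w^+$ and $w^-$ equal $3$ and $-1$, and coordinate $n+1$ equals $1$. On the subspace $m\in E_{n+1}$, $\Delta\in E_n$, direct substitution and strong convexity give

$$
\Psi=\Psi_n+\tfrac12\|h\|^2\quad\text{if }\|h\|\le\tfrac14,\qquad \Psi\ge\Psi_n+\tfrac14\|h\|^2\quad\text{always}. \tag{9}
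$$

Here $\Psi_n=-nw_*-\frac12$, with $w_*=2W-\frac12(\varphi(3)+\varphi(-1))\ge\frac52$.

**Step 2: the stage cannot last forever.** Put $X=(\bar x-e_{n+1},\ \tilde x+e_1/2)$. Using $D\mathbf 1_n=e_{n+1}-e_1$, we obtain

$$
\Big|F-\Psi+\tfrac58\alpha-\tfrac\alpha2\|X\|^2\Big|\le\alpha\|h\|(\|X\|+2),\qquad
\nabla_{\bar x}F=\alpha\big(\bar x-e_{n+1}-\tfrac12D\tilde h\big). \tag{10}
$$

The equilibrium $z^*$ is the limit of the flow, so it lies in the subspace of Step 1. Compare it with $m=(e_{n+1},\gamma\mathbf 1_{n+1})$, $\Delta=2v$. This point has $\|h\|\le2\alpha^{3/4}$ and $\|X\|\le\sqrt5+\frac12$. Equations (9) and (10) give

$$
\tfrac18\|h^*\|^2+\tfrac\alpha2\|X^*\|^2-2\alpha^2(\|X^*\|+2)^2\le\tfrac\alpha2\big[(\sqrt5+\tfrac12)^2+o(1)\big].
$$

Consequently $\|h^*\|=O(\sqrt\alpha)$, $\|\tilde x^*\|\le13/4$, and $F(z^*)=\Psi_n+O(\alpha)$. Stationarity gives $\bar x^*=e_{n+1}+o(1)$. The $b$-blocks are $O(\sqrt\alpha)$ and $\tilde x^*\perp e_{n+1}$, so

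$$
\ell(z^*)^2\le2+(13/4)^2+o(1)<13,\qquad \|P^\perp m^*\|\ge1-o(1)>\sqrt{13}/4.
$$

The equilibrium violates the inequality in Proposition 1(b). An event must therefore occur at a finite time.

**Step 3: the mean follows an explicit curve.** By (5), the state stays bounded. By (8), $F-F(z^*)$ is at least $\frac18\|h-h^*\|^2$, and is initially at most $C(1+\sqrt\alpha/\gamma^2)$. Monotonicity of $F$ and (5) give

$$
\gamma\|h(\tau)\|\le C\alpha^{1/4},\qquad \|h(\tau)\|\le C\big(\sqrt\alpha+\tau^{-1/2}\big). \tag{11}
$$

With $u=e^{-\alpha\tau}$, define the error $\xi$ by

$$
m(\tau)=u^pPm(0)+(1-u)(e_{n+1},0)+\xi(\tau). \tag{12}
$$

Its $b$-block satisfies $\|\xi_b\|\le\alpha^{1/4}+3\sqrt\alpha+\gamma\|h\|$.

Let $B=P^\perp+P/p$ and $G=(B_{xx})^{-1}$. An off-diagonal block of an orthogonal projector has norm at most $1/2$. Since $p\ge1/2$, we have $\frac12I\preceq G\preceq I$ and $\|B_{xb}\|\le\frac12$. For $\Xi=(B\xi)_x$, Equations (2) and (10) yield

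$$
\xi_x=G(\Xi-B_{xb}\xi_b),\qquad
\dot\Xi=-\alpha G\Xi+\alpha GB_{xb}\xi_b+\tfrac\alpha2D\tilde h.
$$

We have $\|\Xi(0)\|=O(\sqrt\alpha)$ and $\alpha\int_0^\tau e^{-\alpha(\tau-s)/2}s^{-1/2}\,ds=O(\sqrt\alpha)$. Variation of constants and (11) give

$$
\|\Xi\|\le\alpha^{1/4}+C\sqrt\alpha.
$$

Thus $\|\xi\|\le C\alpha^{1/4}$ at all times. For $\tau\ge1$, we have the sharper bounds

$$
\|\xi_b\|\le\alpha^{1/4}+C\sqrt\alpha,\qquad \|\xi_x\|\le\tfrac32\alpha^{1/4}+C\sqrt\alpha. \tag{13}
$$

**Step 4: the append restores the three conditions.** At the event,

$$
\zeta=(1-u)(e_{n+1},0)+P^\perp\xi,\qquad \|\zeta\|\ge3\epsilon/4.
$$

Hence $1-u\ge\epsilon/2$ and $\tau\ge\epsilon/(2\alpha)$. By (11), $\|h\|\le C\sqrt\alpha$. Since $u^{2p}\le u$, Equation (12) gives

$$
\|m\|^2\le\tfrac54u+(1-u)+o(1)\le\tfrac54-\tfrac\epsilon8+o(1)\le\tfrac54.
$$

By (5), $\|\nabla_mF\|\le C\alpha$. By (9),

$$
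\gamma(\nabla_mF)_b=\bar h-\tfrac\alpha2D^\top\tilde x.
$$

Therefore $\|\bar h\|\le C\alpha\le\alpha^{3/4}$. The new basis $U+\mathbb R\zeta\subseteq E_{n+1}$ contains the pre-jump mean, which serves as the next $v$. It also contains the post-jump mean $Pm+p\zeta$, whose norm is no larger. This proves conditions 1 and 3, and the first bound in condition 2.

Before the jump, both $b$-blocks are $O(\sqrt\alpha)$. By (13),

$$
\|\zeta_b\|\le\|\xi_b\|+\tfrac12\|\xi_x\|\le\tfrac74\alpha^{1/4}+C\sqrt\alpha.
$$

Since $1-p\le1/2$, both blocks have norm at most $\frac78\alpha^{1/4}+C\sqrt\alpha\le\alpha^{1/4}$ after the jump.

Finally, the contraction factor in (5) over this stage is at most $q=e^{-\epsilon\nu/8}<1$. Step 2 bounds $z^*$ independently of $C_1$, and the jump in $\Delta$ has norm at most $\|m\|\le2$. The next contrast therefore has norm at most $qC_1+C'$, with $C'$ independent of $C_1$. Choose $C_1=C'/(1-q)$, and then choose $\alpha$ small. This completes the induction and proves (a).

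**The capped run.** A capped run agrees with the uncapped run until its basis is full. Its limiting final basis is that of stage $r_{\max}-1$. Step 2 gives

$$
F^*(\{0\})=-\tfrac12+O(\alpha),\qquad F^*(U)=-(r_{\max}-1)w_*-\tfrac12+O(\alpha).
$$

Taking $x=0$, $w^+=3\cdot\mathbf 1_N$ and $w^-=-\mathbf 1_N$ gives $F^*(\mathbb R^d)\le-Nw_*$. The limiting gain is thus strictly less than $r_{\max}/(N-1)$. The gain is continuous in the projector, which proves (b). □

### A.3 The upper bound

*Proof of Theorem 2.* Consider consecutive events $n$ and $n+1$, and measure states in $\|\cdot\|_{U_n}$. By (3),

$$
\|z_n^+-z_n\|_{U_n}\le\theta\|\zeta_n\|.
$$

Let $H=\|z_{n+1}-z_n\|_{U_n}$. Since $m_n\in U_n$, we have $\|\zeta_{n+1}\|\le H$. Since $p+\nu\le1$, Cauchy–Schwarz shows that $\ell$ is $1$-Lipschitz in this norm. Therefore

$$
\|\zeta_n\|=\epsilon\ell(z_n)\le\epsilon\ell(z_{n+1})+\epsilon H\le(1+\epsilon)H.
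$$

The jump may increase $F$, but convexity gives

$$
\frac{d}{d\tau}\frac12\|z-z_n\|_{U_n}^2\le F(z_n)-F(z).
$$

While $F(z)\ge F(z_n)$, the flow thus stays within $\theta\|\zeta_n\|$ of $z_n$. To reach $z_{n+1}$, it must travel at least $\omega\|\zeta_n\|$ inside $\{F\le F(z_n)\}$.

Strong convexity gives $-\dot F=\|\dot z\|_{U_n}^2\ge2\mu_*(F-F(z_{n+1}))$, and hence

$$
-\frac d{d\tau}\sqrt{F-F(z_{n+1})}\ge\sqrt{\mu_*/2}\,\|\dot z\|_{U_n}.
$$

Integrating over that part of the path yields

$$
F(z_n)-F(z_{n+1})\ge\tfrac12\mu_*\omega^2\|\zeta_n\|^2.
$$

This also holds when $\zeta_n=0$, since there is then no jump. The total decrease is at most $F(0)-\min F\le LR^2/2$.

By Proposition 1(c), each counted append belongs to a separate event with $\|\zeta_n\|\ge\epsilon y_{\min}$. Summing over all events except the last proves the bound. □

### A.4 The two comparisons

*Proof of Proposition 2.* For $c=1$, there are no jumps and $m$ follows the ordinary gradient flow of $(f_++f_-)/2$. Its speed is at most $\min\{LR,R/\tau\}$. After time $1/\mu$, it is at most $\mu Re^{-\mu(\tau-1/\mu)}$. Its length is therefore at most $R(2+\ln\kappa)$. Since $\|\zeta_{n+1}\|\le\|m_{n+1}-m_n\|$, each counted append uses at least $\epsilon y_{\min}$ of this length. □

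*Proof of Proposition 3.* Start from any basis. After $i$ further appends, let $\Delta_i$ be the optimal contrast, $v_i$ the gradient $\nabla_\Delta F$ there, and $\mathcal E_i$ the excess over $\min F$. Each $v_i$ is orthogonal to the current basis, so these gradients are mutually orthogonal. With $\Delta^*$ the unconstrained optimal contrast, smoothness and convexity give

$$
\|v_i\|^2\le2L(\mathcal E_i-\mathcal E_{i+1}),\qquad
\mathcal E_i\le\langle v_i,\Delta_i-\Delta^*\rangle=\langle v_i,\Delta_0-\Delta^*\rangle.
$$

Summing over $i<n$ and using strong convexity,

$$
n\mathcal E_n\le\sqrt{2L\mathcal E_0}\sqrt{2\mathcal E_0/\mu}=2\sqrt\kappa\,\mathcal E_0.
$$

The excess therefore halves every $\lceil4\sqrt\kappa\rceil$ appends. □

## B RELATED WORK

**Adaptation memory.** The closest work is ENGRAM itself (Anonymous, 2027). Its recurrence result assumes a fixed basis, and its capacity result describes the best attainable map. Neither counts the directions that the growth rule selects. Zhou et al. (2026) study recovery time after distribution shifts, a different resource from rank.

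**Online bases and trajectories.** Balcan et al. (2015) and Cao et al. (2022) bound the features added by lifelong learners. Their target vectors do not depend on the learned basis, whereas our candidates do. Gupta et al. (2021) bound gradient path lengths, including $O(\sqrt{\log\kappa})$ for quadratics. Such bounds control growth along a single trajectory, as in Proposition 2. Theorem 1 shows that this control is lost once the basis affects the trajectory.

**Techniques.** Averaging is a standard tool for adaptive algorithms (Sethares et al., 1989). The length–energy inequality in Theorem 2 is the Łojasiewicz argument (Bolte et al., 2010). Chains that reveal one coordinate at a time follow Nesterov (2004); Arjevani and Shamir (2015) split such a chain between two losses, and Carmon et al. (2020) use smooth gated couplings. Those constructions limit how quickly an algorithm advances. Ours must also force the threshold to fire at every stage while keeping the adjustments bounded. Proposition 3 uses the subspace-minimisation argument of Nemirovski and Yudin (1983); see also Drori and Taylor (2020).
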